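# Joint implications, probing, and reductions for Steiner trees

Claude

*Autonomous unpublished manuscript*

**Abstract** Rehfeldt and Koch showed that an edge can be deleted from an instance of the Steiner tree problem in graphs (SPG) if it costs more than the implied bottleneck Steiner distance between its ends. This article strengthens their theorem. By valuing the implications of several vertices jointly, we obtain a valid distance that is never larger than theirs. On instances with $n$ vertices it can be smaller by a factor of $\Omega(n)$, the largest possible order. The same concept leads to a hierarchy of distances whose $k$-th level is computable in polynomial time for fixed $k$. The first level dominates the edge deletion heuristic described by Rehfeldt and Koch, and on some instances it improves on their $\mathcal{NP}$-hard distance by a factor of $\Omega(n)$. The last level is the strongest deletion criterion that stays valid when terminals are added. We also show that, unless $\mathcal P=\mathcal{NP}$, no valid polynomial-time test dominates their criterion on all instances. Finally, the new distances are carried over to node replacement and extended reductions.

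**Keywords** Steiner tree problem · Reduction techniques · Bottleneck Steiner distance

**Mathematics Subject Classification** 90C27 · 90C35 · 68Q17

## 1 Introduction

An instance of the *Steiner tree problem in graphs* (SPG) consists of a connected undirected graph $G=(V,E)$, costs $c:E\to\mathbb Q_{>0}$, and a non-empty set $T\subseteq V$ of *terminals*. A tree in $G$ that contains $T$ is a *Steiner tree*, and the task is to find one of minimum cost. The problem is $\mathcal{NP}$-hard [3]. Exact solvers owe much of their success to reduction techniques, see [5,6,7,10].

Many of these techniques rest on the bottleneck Steiner distance $s$ of Duin and Volgenant [2]. Uchoa [13] adapted it to the prize-collecting problem, where it was later extended from paths to walks [9]. For the SPG, an early generalization was proposed in [8]. Rehfeldt and Koch [10] then observed that a non-terminal can carry an *implied profit*, because inserting it into a tree makes a cheap edge to a terminal available. Their implied bottleneck Steiner distance $s_p$ dominates $s$. To our knowledge, it is the strongest distance known for edge deletion.

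Three limitations remain. Implied profits are computed for one edge at a time, so they vanish when two edges can stand in for each other. The distance $s_p$ is $\mathcal{NP}$-hard to compute, and is approximated by heuristics. Lastly, $s_p$ cannot simply be substituted for $s$ in node replacement. The outlook of [10] names the last two points as directions for further work. This article addresses all three.

### 1.1 Contribution

Let $n:=|V|$. The results are as follows. One convention in the definition of $s_p$ needs care, and is fixed in Sect. 2.1.

- We introduce a distance $s_J\le s_p$ for which the edge deletion theorem of [10] still holds (Theorem 2). As for $s_p$, the length of a given walk can be evaluated in polynomial time.
- We construct valid distances $s=s^{(0)}\ge s^{(1)}\ge\cdots$, where $s^{(k)}$ is computable in time $3^kn^{k+O(1)}$. Level 1 dominates the heuristic of [10, Sect. 2.3]. Level $|V\setminus T|$ is optimal among all criteria that stay valid when terminals are added (Theorem 3, Proposition 1).
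- For each fixed $k\ge1$ there are instances on which $s_J$ and $s^{(k)}$ are smaller than both $s_p$ and $s^{(k-1)}$ by a factor of $\Omega(n)$ (Theorem 4).
- Unless $\mathcal P=\mathcal{NP}$, no valid polynomial-time test deletes all edges $\{v,w\}$ of cost above $n^{1-\varepsilon}s_p(v,w)$, for any fixed $\varepsilon>0$ (Theorem 5). Thus, full dominance over $s_p$ cannot be had in polynomial time.
- We strictly strengthen the extended reduction criterion [10, Theorem 3], without any disjointness condition on the walks involved (Theorem 6).

The idea of implied profits and the way a walk is cut at a forest come from [10]. The monotonicity of spanning tree savings used below is familiar from approximation algorithms [1,11]. The hierarchy borrows probing from integer programming [12], and its convergence argument from Knuth [4]. No computational experiments are reported.

### 1.2 Preliminaries and notation

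A *network* is a graph with positive edge costs. Auxiliary networks may have parallel edges. We write $c(K)$ for the total cost of a network $K$. Let $K_\tau$ be its spanning subgraph of edges of cost at most $\tau$, and let $\omega_\tau(K)$ be the number of components of $K_\tau$. By Kruskal's algorithm, a minimum spanning tree of a connected network $K$ has cost

$$\operatorname{mst}(K)=\int_0^\infty\big(\omega_\tau(K)-1\big)\,d\tau. \tag{1}$$

The *bottleneck distance* $b_K(x,y)$ is the minimum, over all $(x,y)$-paths in $K$, of the largest cost on the path. It is $\infty$ if there is no such path. For $X\subseteq V$ and a function $\rho$ on pairs, $D(X,\rho)$ is the complete graph on $X$ with weights $\rho$. Here the weights may be negative or infinite. We write $D(X):=D(X,d)$, where $d$ is the shortest path distance in $G$. The *bottleneck Steiner distance* is $s(v,w):=b_{D(T\cup\{v,w\})}(v,w)$.

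A *split forest* for $v,w$ is a forest $R\subseteq G$ that contains $T$ and has exactly two components, one containing $v$ and the other $w$. We call $\rho:\binom V2\to\mathbb Q\cup\{\infty\}$ a *reconnection bound* if, for all $v\ne w$ and every split forest $R$ for $v,w$, there is a tree $S\subseteq G$ with

$$V(R)\subseteq V(S)\quad\text{and}\quad c(S)\le c(R)+\rho(v,w).$$

**Observation 1** *Let $\rho$ be a reconnection bound. An edge $e=\{v,w\}$ with $\rho(v,w)<c(e)$ lies in no minimum Steiner tree. Moreover, $\rho\ge b_G>0$.*

For the first claim, reconnect the forest obtained by deleting $e$ from a Steiner tree. For the second, reconnect a minimum spanning tree of $G$ from which a costliest edge of the $(v,w)$-path has been deleted. Since $s\le d\le(n-1)b_G$, no reconnection bound improves on $s$ by more than a factor of $n-1$.

## 2 From joint implications to reductions

This section recalls the criterion of [10], introduces the joint cost, and derives a stronger criterion from it.

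### 2.1 The implied bottleneck Steiner distance

For an edge $f=\{x,y\}$ set $\bar b(f):=b_{G-f}(x,y)$ and $\pi(f):=\max\{0,\bar b(f)-c(f)\}$. A walk $W=(v_1,\dots,v_r)$ from $v$ to $w\neq v$ is a *Steiner walk* if none of $v_2,\dots,v_{r-1}$ lies in $T\cup\{v,w\}$. Let $W(i,j)$ be the subwalk from position $i$ to position $j$. Its cost $c(E(W(i,j)))$ counts each edge once.

The *implied profit* $p_W(u)$ of an inner vertex $u$ is the largest $\pi(f)$ over all edges $f\notin E(W)$ between $u$ and $T$. It is $0$ if there is no such edge. Let $P_W^+$ consist of $v$, $w$, and the inner vertices of positive profit. Define

$$l_p^+(W):=\max_{i\le j:\ v_i,v_j\in P_W^+}\Big(c\big(E(W(i,j))\big)-\sum_{u\in V(W(i,j))\setminus\{v_i,v_j\}}p_W(u)\Big). \tag{2}$$

Let $d_p^+(v,w)$ be the minimum of $l_p^+$ over all Steiner walks from $v$ to $w$, with $\min\emptyset=\infty$. Then $s_p(v,w)$ is the bottleneck distance between $v$ and $w$ in $D(T\cup\{v,w\},d_p^+)$. It satisfies $s_p\le s$.

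**Theorem 1** ([10, Theorem 2]) *An edge $e=\{v,w\}$ with $s_p(v,w)<c(e)$ lies in no minimum Steiner tree.*

In (2), profits refer to the whole walk. The notation of [10] also allows them to be recomputed for each subwalk while $P_W^+$ is kept. The two readings agree unless $W$ revisits $v_2$ or $v_{r-1}$. In general, however, the second reading is not valid. Consider the tree with unit edges $\{t_1,x\},\{x,y\},\{y,t_2\}$ and an edge $\{x,t_3\}$ of cost 10, where the $t_i$ are the terminals. The walk $(t_1,x,y,x,t_3)$ would have length 0, and the bridge $\{x,t_3\}$ would be deleted. We therefore use (2). One could instead repair the second reading by maximizing over all subwalks. The proofs below also apply to that version.

### 2.2 The joint cost

Suppose a terminal has exactly two neighbors, both non-terminals, and is joined to them by edges of equal cost. Both edges may have $\pi=0$. Yet every Steiner tree with at least two vertices contains one of the two neighbors. The following quantity detects such effects.

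Let $K,H$ be networks that share two distinct vertices $x,y$. Set $\chi_\tau:=0$ if $x$ and $y$ are connected both in $K_\tau$ and in $H_\tau$, and $\chi_\tau:=1$ otherwise. Define the *joint cost*

$$\kappa_{xy}(K,H):=\int_0^\infty\big(\omega_\tau(K\cup H)-\omega_\tau(K)+\chi_\tau\big)\,d\tau. \tag{3}$$

The integrand changes only at edge costs, so (3) can be computed in polynomial time. Its value may be infinite. If $K$ and $H$ are connected, it equals

$$\operatorname{mst}(K\cup H)-\operatorname{mst}(K)+\max\{b_K(x,y),b_H(x,y)\}.$$

One should think of $K$ as the part of $G$ in which an unknown forest lies, and of $H$ as the material available for reconnecting it.

**Lemma 1** *The joint cost has the following properties.*

*(a) It does not increase if edges or vertices of $K$ are added to $H$, if any other edges between vertices of $H$ are added to $H$, or if costs in $H$ are lowered.*

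*(b) If $K'\subseteq K$ contains $V(K)\cap V(H)$, then $\kappa_{xy}(K',H)\le\kappa_{xy}(K,H)$.*

*(c) Let $H$ be connected. Then $\kappa_{xy}(K,H)=-\infty$ if some component of $K$ meets $H$ and contains neither $x$ nor $y$. Otherwise the joint cost is finite.*

*(d) Let $H$ be connected, and let $R$ be a forest with two components that separates $x$ from $y$. Then $\kappa_{xy}(R,H)=\operatorname{mst}(R\cup H)-c(R)$.*

*Proof* (a) None of these operations increases $\omega_\tau(K\cup H)$ or $\chi_\tau$.

(b) Fix $\tau$, and let $\operatorname{rk}$ be the rank function of the graphic matroid. Set $\gamma(A):=\operatorname{rk}(A\cup H_\tau)-\operatorname{rk}(A)$. By submodularity, $\gamma$ does not increase when $A$ grows. The integrand for $K$ equals

$$|V(H)\setminus V(K)|-\gamma(K_\tau)+\chi_\tau,$$

and the first term is the same for $K'$. If $\chi_\tau$ is also the same, we are done. Otherwise, $x$ and $y$ are connected in $H_\tau$ and $K_\tau$, but not in $K'_\tau$. With an auxiliary edge $g=\{x,y\}$ we then obtain

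$$\gamma(K'_\tau)-1=\gamma(K'_\tau+g)\ge\gamma(K_\tau+g)=\gamma(K_\tau).$$

This compensates for the increase of $\chi_\tau$.

(c) For large $\tau$, the integrand is $1+\chi_\tau$ minus the number of components of $K$ that meet $H$. Here $1+\chi_\tau$ is the number of components of $K$ that contain $x$ or $y$.

(d) We have $\chi_\tau=1$ for all $\tau$, and $c(R)=\int_0^\infty(\omega_\tau(R)-2)\,d\tau$. Now use (1). □

Let $U\subseteq V\setminus T$, and let $R\subseteq G-U$ be a split forest for $x,y$. Let $H$ be a connected network with $x,y\in V(H)\subseteq V(R)\cup U$. Parts (b) and (d) give the basic inequality

$$\operatorname{mst}(R\cup H)\le c(R)+\kappa_{xy}(G-U,H). \tag{4}$$

The next lemma shows that the joint cost accounts for all implied profits, even for several at one vertex.

**Lemma 2** *Let $U\subseteq V\setminus T$, let $x,y\in V\setminus U$ be distinct, and let $F\subseteq E$ be a set of edges between $U$ and $T$. Let $Q$ be a tree on $U\cup\{x,y\}$, not necessarily contained in $G$, in which each edge $\{a,a'\}$ costs at least $b_{G-F}(a,a')$. Let $H$ be a network on $T\cup U\cup\{x,y\}$ that contains, for each edge of $Q$ and of $F$, an edge with the same ends and no larger cost. Then*

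$$\kappa_{xy}(G-U,H)\le c(Q)-\sum_{f\in F}\pi(f).$$

*Proof* Set $K:=G-U$ and fix $\tau$. The networks $K$ and $Q$ share only $x$ and $y$. Therefore

$$\omega_\tau(K\cup Q)-\omega_\tau(K)=|U|-|E(Q_\tau)|+\eta,$$

where $\eta=1$ if $x,y$ are connected both in $K_\tau$ and in $Q_\tau$, and $\eta=0$ otherwise. If $\eta=1$, then $\chi_\tau=0$. Since $Q$ has $|U|+1$ edges, it follows that

$$\omega_\tau(K\cup Q)-\omega_\tau(K)+\chi_\tau\le|\{g\in E(Q):c(g)>\tau\}|.$$

Consider $f\in F$ with $c(f)\le\tau<\bar b(f)$. Suppose $f$ lies on a cycle of $(K\cup Q\cup F)_\tau$. Replace each edge of $Q$ on this cycle by a path in $(G-F)_\tau$. This connects the ends of $f$ in $(G-f)_\tau$, contradicting $\tau<\bar b(f)$. So all such $f$ are bridges of $(K\cup Q\cup F)_\tau$, and

$$\omega_\tau(K\cup H)\le\omega_\tau(K\cup Q\cup F)\le\omega_\tau(K\cup Q)-|\{f\in F:c(f)\le\tau<\bar b(f)\}|.$$

Combine the two inequalities and integrate. □

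### 2.3 A stronger distance

Let $W=(v_1,\dots,v_r)$ be a Steiner walk. For $i<j$ set $U_{ij}:=\{v_{i+1},\dots,v_{j-1}\}$. Call $(i,j)$ a *gap* if $v_i\ne v_j$ and $v_i,v_j\notin U_{ij}$. The *joint length* of $W$ is

$$l_J(W):=\max_{(i,j)\text{ gap}}\ \kappa_{v_iv_j}\big(G-U_{ij},\ D(T\cup U_{ij}\cup\{v_i,v_j\})\big). \tag{5}$$

It takes $O(r^2)$ joint costs to evaluate (5). Let $d_J(v,w)$ be the minimum joint length of a Steiner walk from $v$ to $w$. The *joint bottleneck Steiner distance* $s_J(v,w)$ is the bottleneck distance between $v$ and $w$ in $D(T\cup\{v,w\},d_J)$.

**Theorem 2** *The function $s_J$ is a reconnection bound. In particular, an edge $e=\{v,w\}$ with $s_J(v,w)<c(e)$ lies in no minimum Steiner tree. Furthermore, $l_J(W)\le l_p^+(W)$ for every Steiner walk $W$, and hence $s_J\le s_p$.*

*Proof* First, we compare the two lengths. Let $(i,j)$ be a gap of $W$. Let $Q$ be a spanning tree of the graph formed by $W(i,j)$. For each $u\in U_{ij}$ with $p_W(u)>0$, choose an edge that attains $p_W(u)$. These edges are distinct, because each has only one non-terminal end, and none lies on $W$. By Lemma 2, the joint cost of the gap is at most

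$$c\big(E(W(i,j))\big)-\sum_{u\in U_{ij}}p_W(u). \tag{6}$$

Take the largest $i'\le i$ and the smallest $j'\ge j$ with $v_{i'},v_{j'}\in P_W^+$. The subwalk $W(i',j')$ contains all edges of $W(i,j)$. Each of its vertices of positive profit, other than $v_{i'}$ and $v_{j'}$, lies in $U_{ij}$. So (6) is at most the term of (2) for $(i',j')$. This proves $l_J(W)\le l_p^+(W)$, and therefore $s_J\le s_p$.

Next, let $R$ be a split forest for $v,w$. Consider a path in $D(T\cup\{v,w\},d_J)$ that attains $s_J(v,w)$. All its vertices lie in $R$, so one of its edges joins the two components of $R$. Let $W$ be a corresponding Steiner walk with $l_J(W)\le s_J(v,w)$.

Among the positions at which $W$ visits $V(R)$, there are two consecutive ones $i<j$ whose vertices lie in different components. Then $U_{ij}\cap V(R)=\emptyset$, so $(i,j)$ is a gap. For $H:=D(T\cup U_{ij}\cup\{v_i,v_j\})$, inequality (4) gives

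$$\operatorname{mst}(R\cup H)\le c(R)+s_J(v,w).$$

In a minimum spanning tree of $R\cup H$, replace each edge of $H$ by a shortest path in $G$. The result is a connected subgraph of $G$ that contains $V(R)$ and costs no more. Any spanning tree of it is as required. Observation 1 gives the deletion criterion. □

Theorem 2 contains Theorem 1. Section 3.2 shows that the improvement can reach a factor linear in $n$.

## 3 From probing to polynomial-time reductions

The gaps of a walk form a case distinction on the unknown forest. This section makes the case distinction on a small vertex set instead, and reuses bounds that have already been derived.

### 3.1 A hierarchy of distances

Let $\rho:\binom V2\to\mathbb Q_{>0}\cup\{\infty\}$ and $v\ne w$. Consider sets $U\subseteq Z\subseteq V\setminus(T\cup\{v,w\})$, and put

$$X:=T\cup\{v,w\}\cup(Z\setminus U).$$

Here $Z$ is the set of probed vertices. The vertices of $U$ are assumed to be absent from the forest, and those of $X$ to be present. For distinct $x,y\in X$, let $\mu(x,y)$ be the smallest of the following terms:

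- (A) $\rho(x,y)$;
- (B) $\kappa_{xy}\big(G-U,D(X\cup U')\big)$, for $U'\subseteq U$;
- (C) $\max\big\{\rho(g),\ \kappa_{xy}\big(G-U,D(X\cup U')+g\big)\big\}$, for $U'\subseteq U$ and any pair $g\subseteq X\cup U'$ with $\rho(g)<\infty$, inserted as an edge of cost $\rho(g)$.

For an integer $k\ge0$ define

$$(\Phi_k\rho)(v,w):=\min_{|Z|\le k}\ \max_{U\subseteq Z}\ b_{D(X,\mu)}(v,w). \tag{7}$$

By (A), we have $\Phi_k\rho\le\rho$. By Lemma 1(a), the map $\Phi_k$ is monotone in $\rho$. Set $\rho_0:\equiv\infty$ and $\rho_{i+1}:=\Phi_k\rho_i$.

**Lemma 3** *Each $\rho_i$ is a reconnection bound, and $\rho_{i+1}=\rho_i$ for $i\ge\binom n2$.*

*Proof* The function $\rho_0$ is a reconnection bound. Suppose $\rho$ is one, so that it is positive by Observation 1. Let $R$ be a split forest for $v,w$. Take $Z$ attaining (7), and set $U:=Z\setminus V(R)$. Then $X\subseteq V(R)$. Hence some pair $x,y\in X$ with $\mu(x,y)\le(\Phi_k\rho)(v,w)$ is separated by $R$.

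If (A) attains $\mu(x,y)$, use the assumption on $\rho$. If (B) does, apply (4) and replace edges by shortest paths as in Theorem 2. If (C) does, the same steps give a tree in $G+g$ that contains $V(R)$ and costs at most $c(R)+\mu(x,y)$. Should this tree use the inserted edge $g$, delete that edge. This leaves a split forest in $G$ for the ends of $g$, which can be reconnected at cost at most $\rho(g)$. Thus $\Phi_k\rho$ is a reconnection bound.

For the second claim, suppose round $i$ changes some value, that is, $\rho_i\ne\rho_{i-1}$. Let $\theta_i$ be the least new value assigned in this round. Every value of $\rho_i$ below $\theta_i$ is unchanged from $\rho_{i-1}$. A term (A)–(C) of value below $\theta_i$ uses only values of $\rho$ below $\theta_i$. Therefore, $\rho_{i+1}(g)<\theta_i$ implies

$$\rho_i(g)=(\Phi_k\rho_{i-1})(g)\le\rho_{i+1}(g),$$

so $g$ is not changed in round $i+1$. It follows that the $\theta_i$ are non-decreasing. A pair that receives the value $\theta_i$ in round $i$ is thus never changed again. Hence at most $\binom n2$ rounds change anything. □

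Let $s^{(k)}$ be the final function. It satisfies $s^{(k)}=\Phi_ks^{(k)}$.

**Theorem 3** *For each $k\ge0$, the function $s^{(k)}$ is a reconnection bound. It can be computed for all pairs with $3^kn^{k+O(1)}$ arithmetic operations on numbers of polynomial size. Moreover:*

*(a) $s=s^{(0)}\ge s^{(1)}\ge s^{(2)}\ge\cdots$.*

*(b) If each component of $G-T$ has at most $k$ vertices, then $s^{(k)}\le s_J$.*

*(c) If $k\ge|V\setminus T|$, then $s^{(k)}$ is the pointwise smallest reconnection bound. In this case, an edge $e=\{v,w\}$ satisfies $s^{(k)}(v,w)<c(e)$ if and only if it lies in no minimum Steiner tree for any terminal set $T'\supseteq T$.*

*Proof* Validity follows from Lemma 3. For each pair and each round there are $O(n^k)$ sets $Z$, and at most $3^k$ choices of $U'\subseteq U\subseteq Z$ for each of them. The remaining work is polynomial. All finite values of the $\rho_i$ are integer combinations of edge costs. They are positive and, as shown next, at most $s\le c(G)$.

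(a) If the ends of an edge of $D(X)$ have distance at most $\tau$, they are connected in $G_\tau$. So for $U=\emptyset$, term (B) equals $b_{D(X)}(x,y)$. This gives $\Phi_0\rho_0=s$. For a pair $g\subseteq X$, the value $s(g)$ is at least the bottleneck distance of $g$ in $D(X)$. Hence (A) and (C) yield nothing smaller, and $\Phi_0s=s$. The remaining inequalities follow from $\Phi_{k+1}\le\Phi_k$ and monotonicity.

(b) Let $W$ be a Steiner walk from $v$ to $w$, and let $Z$ be its set of inner vertices. This set is connected in $G-T$, so $|Z|\le k$. For $U\subseteq Z$, delete all occurrences of vertices of $U$ from $W$. Two consecutive remaining positions $i<j$ with $v_i\ne v_j$ form a gap with $U_{ij}\subseteq U$. By Lemma 1(a) and (b), term (B) with $U'=U_{ij}$ is at most the joint cost of this gap. Therefore $s^{(k)}(v,w)\le l_J(W)$, and so $s^{(k)}\le d_J$. Now take $Z=\emptyset$ and use (A) to obtain $s^{(k)}\le s_J$.

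(c) Let $\rho$ be any reconnection bound. Take $Z=V\setminus(T\cup\{v,w\})$ and any $U\subseteq Z$. Then $K:=G-U$ has vertex set $X$. We show that some term (B) for $v,w$ is at most $\rho(v,w)$. If a component of $K$ avoids both $v$ and $w$, this follows from Lemma 1(c).

Otherwise, take a minimum spanning forest of $K$. If it has a $(v,w)$-path, delete a costliest edge of that path. The result is a split forest $R$ with $V(R)=X$. Choose a tree $S\subseteq G$ with $X\subseteq V(S)$ and $c(S)\le c(R)+\rho(v,w)$, and set $H:=D(V(S))$. Each edge of $K$ has a parallel edge of no larger cost in $H$. Thus $\omega_\tau(K\cup H)=\omega_\tau(H)$, and $\chi_\tau=1$ exactly for $\tau<b_K(v,w)$. Consequently $\omega_\tau(R)=\omega_\tau(K)+1-\chi_\tau$, and

$$\kappa_{vw}(K,H)=\int_0^\infty\big(\omega_\tau(H)-\omega_\tau(R)+1\big)\,d\tau=\operatorname{mst}(H)-c(R)\le\rho(v,w).$$

It remains to prove the equivalence. A reconnection bound for $T$ is also one for each $T'\supseteq T$, which gives one direction. Conversely, let $s^{(k)}(v,w)\ge c(e)$. By minimality, there is a split forest $R$ for $v,w$ such that every tree containing $V(R)$ costs at least $c(R)+c(e)$. Then $R+e$ is a minimum Steiner tree for $T'=V(R)$. □

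### 3.2 The strength of the hierarchy

In practice, $s_p$ is replaced by the labels of the Dijkstra-like heuristic in [10, Sect. 2.3]. These labels follow recursion (8) below along predecessor paths, with a maximum in place of the sum that defines $p_i$. Hence level 1 dominates the heuristic. The result also shows that the heuristic stays valid if it uses the sum.

**Proposition 1** *Let $(x_0,\dots,x_r)$ be a path in $G$, with $c_i:=c(\{x_i,x_{i+1}\})$. For $0<i<r$, set $p_i:=\infty$ if $x_i\in T$. Otherwise, let $p_i$ be the sum of $\pi(f)$ over all edges $f$ between $x_i$ and $T$ that are not on the path. Define*

$$\lambda_1:=c_0,\qquad\lambda_{i+1}:=\max\{\lambda_i,\ c_i,\ \lambda_i+c_i-p_i\}. \tag{8}$$

*Then $s^{(1)}(x_0,x_r)\le\lambda_r$.*

*Proof* We show $s^{(1)}(x_0,x_i)\le\lambda_i$ by induction. The case $i=1$ follows from $s^{(1)}\le d$. For the step, apply (7) with $\rho=s^{(1)}$ to the pair $x_0,x_{i+1}$. Take $Z=\emptyset$ if $x_i\in T$, and $Z=\{x_i\}$ otherwise.

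If $U=\emptyset$, then $x_i\in X$, and (A) gives the bound $\max\{\lambda_i,c_i\}$. If $U=\{x_i\}$, use (C) with $U'=U$ and $g=\{x_0,x_i\}$. Let $F$ be the set of edges in the sum $p_i$. Let $Q$ be the path $(x_0,x_i,x_{i+1})$ with costs $\lambda_i$ and $c_i$. The given path avoids $F$, and its first $i$ edges cost at most $\lambda_i$ each. So Lemma 2 applies, and term (C) is at most $\max\{\lambda_i,\lambda_i+c_i-p_i\}$. □

The next theorem separates the new distances from $s_p$, and each level from the previous one.

**Theorem 4** *For all integers $q>k\ge1$ there is an instance with at most $3(q+2)$ vertices and an edge $e=\{v,w\}$ of cost $q$ such that*

$$s_J(v,w)\le k,\qquad s^{(k)}(v,w)\le k,\qquad s_p(v,w)=s^{(k-1)}(v,w)=q.$$

*Proof* Take a path $u_0,\dots,u_{q+1}$ of unit edges with terminals $v=u_0$ and $w=u_{q+1}$. Close it to a cycle by $e$. Set $M:=q+1$, and call any $k$ consecutive vertices of the path a *window*. For each window, add a terminal joined to all its vertices by edges of cost $M$. If $k=1$, add instead two terminals that form a triangle of edges of cost $M$ with the vertex of the window. The resulting graph $G$ has no bridge.

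We begin with the upper bounds. Consider the walk $(u_0,\dots,u_{q+1})$. A gap with at most $k$ edges has joint cost at most $k$ by Lemma 2. The interior of a longer gap contains a window, so its joint cost is $-\infty$ by Lemma 1(c). Hence $s_J(v,w)\le k$.

We show $s^{(k)}(u_i,w)\le k$ by downward induction on $i\le q$. If $q+1-i\le k$, use $s^{(k)}\le d$. Otherwise, probe the window $Z=\{u_{i+1},\dots,u_{i+k}\}$. For $U=Z$, Lemma 1(c) gives $\mu(u_i,w)=-\infty$. For any other $U$, choose $u_j\in Z\setminus U$. Term (A) and the induction hypothesis bound both $\mu(u_i,u_j)$ and $\mu(u_j,w)$ by $k$.

For the lower bounds, let $z$ be the number of added terminals. Obtain $G'$ by joining each of them to $v$ at cost $M$, unless this edge exists already. These $z$ edges and $e$ form a Steiner tree of cost $q+zM$. We claim that it is optimal in $G'$. Root any Steiner tree at $v$. The added terminals have $z$ distinct parent edges of cost $M$. If the tree has a further edge of cost $M$, it costs more than $q+zM$. If not, its $(v,w)$-path runs within the cycle and costs at least $q$. This proves the claim. By Observation 1, every reconnection bound of $G'$ is at least $q$ at $\{v,w\}$.

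Since $G$ has no bridge, $\bar b(f)\le M$ for all $f\in E$. So the new edges change no implied profit. Each Steiner walk of $G$ therefore has the same length $l_p^+$ in $G'$. Applying Theorem 2 in $G'$ gives $s_p(v,w)\ge q$ in $G$.

Finally, let $U$ be a set of fewer than $k$ non-terminals. We claim that $G-U$ is connected. Each added terminal remains attached to the cycle. If the vertices of $U$ are consecutive, the rest of the cycle is connected. Otherwise, each maximal run in $U$ has at most $k-2$ vertices. Its two neighbors then lie in a common window and are connected through that window's terminal.

It follows that $(G-U)_\tau$ and $(G'-U)_\tau$ have the same components for all $\tau$. Distances in $G'$ are no larger than in $G$. Hence $\Phi_{k-1}\rho$ is no larger in $G'$ than in $G$, for every $\rho$. By monotonicity the same holds for $s^{(k-1)}$, so $s^{(k-1)}(v,w)\ge q$ in $G$. Both lower bounds are attained because $s(v,w)\le c(e)$. □

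### 3.3 A limit for polynomial-time tests

Computing $s_p$ is $\mathcal{NP}$-hard [10, Proposition 1]. This alone does not exclude a polynomial-time test that deletes a superset of the edges found by Theorem 1. The following result does.

**Theorem 5** *Fix $\varepsilon\in(0,1)$. Unless $\mathcal P=\mathcal{NP}$, there is no polynomial-time algorithm that, given an SPG instance and an edge $e=\{v,w\}$, accepts whenever $n^{1-\varepsilon}s_p(v,w)<c(e)$ and rejects whenever $e$ lies in every minimum Steiner tree.*

*Proof* The following problem is $\mathcal{NP}$-complete [3, Problem ND12]. Given a connected graph $\Gamma$ with $N\ge2$ vertices, a set $A$ of $h\ge1$ of its vertices, and an integer $0\le B<N$, decide whether some subtree of $\Gamma$ with at most $B$ edges contains $A$. Set

$$q:=(7N^3)^{\lceil1/\varepsilon\rceil},\qquad L:=hN-B,\qquad M:=q+qhN+1.$$

Take $q$ copies of $\Gamma$ with unit costs, all of whose vertices are non-terminals. Fix a vertex of $A$, and let $r_1,\dots,r_q$ be its copies. Add terminals $v,w$, a path $(v,r_1,\dots,r_q,w)$ with edges of cost $L$, and the edge $e=\{v,w\}$ of cost $q$. For each copy $a$ of a vertex of $A$, add a terminal $t_a$. Join it to $a$ at cost $M$ and to $v$ at cost $M+N$. Then $n\le3qN$ and $\pi(\{a,t_a\})=N$.

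Suppose the required subtree exists. Follow the path from $v$ to $w$. At each $r_i$, traverse the copy of the subtree and return to $r_i$. Consider any subwalk of this Steiner walk. Each copy that lies strictly between the ends of the subwalk contributes, together with the path edge entering it, at most $L+B-hN=0$ to (2). What remains is at most one path edge and parts of two subtrees. Thus $s_p(v,w)\le L+2B\le2N^2$, and

$$n^{1-\varepsilon}s_p(v,w)\le6N^3q^{1-\varepsilon}<q=c(e).$$

Now suppose no such subtree exists. The edge $e$ and all edges $\{v,t_a\}$ form a Steiner tree of cost $C:=q+qh(M+N)$. Let $S$ be a Steiner tree without $e$. If some $t_a$ has degree 2 in $S$, then $c(S)\ge(qh+1)M>C$.

Otherwise, $S$ contains all $q+1$ path edges and meets the $i$-th copy in a subtree containing $r_i$. Let this subtree have $m_i$ edges and miss $j_i$ vertices of $A$. Then $m_i+j_iN\ge B+1$. Each missed vertex forces its terminal to be attached to $v$. Hence

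$$c(S)\ge(q+1)L+q(hM+B+1)=C+L>C.$$

So $e$ lies in every minimum Steiner tree, and the algorithm would decide the given problem. □

In the second case of the proof, $s_p(v,w)\ge s_J(v,w)\ge c(e)$ by Theorem 2. Hence, unless $\mathcal P=\mathcal{NP}$, neither distance can be approximated within a factor of $n^{1-\varepsilon}$ in polynomial time. This is nearly tight, since $s$ approximates both within a factor of $n-1$.

## 4 From reconnection bounds to extended reduction techniques

Node replacement and extended reductions [6,10] remove a subtree and reconnect several components. Simply substituting $s_p$ for $s$ in these tests is invalid, see [10, Sect. 2.4]. The remedy indicated there is to keep the walks from overlapping at vertices of positive profit. We avoid this restriction by computing the distances one after another.

We use the terminology of [10]. Let $Y\subseteq G$ be a tree and let $P\subseteq V(Y)$ with $|P|\ge2$. Let $Y_P$ be the smallest subtree of $Y$ that contains $P$. The set $P$ is a *pruning set* for $Y$ if every edge of $Y$ that meets $V(Y_P)\setminus P$ belongs to $Y_P$. The tree $Y$ is *$P$-peripherally contained* in a tree $S\supseteq Y$ if $P$ is also a pruning set for $S$.

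Let $I_0$ be the instance obtained by contracting each component of $Y-E(Y_P)$ into its vertex in $Y_P$. This vertex is a terminal if the component contains one. Of parallel edges, only a cheapest one is kept.

**Theorem 6** *Let $P$ be a pruning set for $Y$ with $V(Y_P)\cap T\subseteq P$. Let $g_1,\dots,g_h$ be pairs of vertices of $I_0$ that form a tree containing $P$. For $i=1,\dots,h$, let $\lambda_i<\infty$ be the value at $g_i$ of some reconnection bound for $I_{i-1}$. Obtain $I_i$ from $I_{i-1}$ by inserting $g_i$ as an edge of cost $\lambda_i$. If*

$$\lambda_1+\dots+\lambda_h<c(Y_P),$$

*then $Y$ is not $P$-peripherally contained in any minimum Steiner tree.*

*Proof* Let $Y$ be $P$-peripherally contained in a Steiner tree $S$. Perform the contractions in $S$, and delete $E(Y_P)$ and $V(Y_P)\setminus P$. This leaves a forest in $I_0$ of cost at most $c(S)-c(Y)$. It contains $P$ and all terminals, and each of its components meets $P$. Adding $g_1,\dots,g_h$ gives a connected subgraph of $I_h$. Let $S_h$ be a spanning tree of it.

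For $i=h,\dots,1$ proceed as follows. If $S_i$ does not use the inserted edge $g_i$, set $S_{i-1}:=S_i$. Otherwise, $S_i-g_i$ is a split forest in $I_{i-1}$. Reconnect it at cost at most $\lambda_i$ to obtain $S_{i-1}$. No step loses a vertex or increases the cost.

Undoing the contractions in $S_0$ adds $c(Y)-c(Y_P)$. We obtain a Steiner tree of $G$ of cost at most $c(S)-c(Y_P)+\sum_i\lambda_i<c(S)$. □

Inserting edges does not increase $s$. So if $s_J$ or $s^{(k)}$ is used, each $\lambda_i$ is at most the bottleneck Steiner distance of $g_i$ in $I_0$. Choosing the $g_i$ from a minimum Steiner tree for $P$ in the $s$-distance network of $I_0$ therefore recovers [10, Theorem 3]. Node replacement corresponds to stars $Y$ whose leaves form $P$.

The improvement is strict. Take a path $u_0,\dots,u_4$ of unit edges with terminals $P=\{u_0,u_2,u_4\}$. Attach a pendant terminal to each of $u_1$ and $u_3$ by an edge of cost 2. Join a further non-terminal $y$ to $P$ by three unit edges, which form $Y$. Any two vertices of $P$ have $s$-distance 2, and all $s$-distances are at least 1. So every tree containing $P$ in the $s$-distance network weighs at least $3=c(Y)$, and [10, Theorem 3] does not apply. In contrast, $s_J$ gives $\lambda_1=\lambda_2=1$ for $g_1=\{u_0,u_2\}$ and $g_2=\{u_2,u_4\}$. Hence $y$ has degree at most 2 in every minimum Steiner tree that contains it.

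## 5 Conclusion and outlook

Valuing implications jointly strengthens the edge deletion theorem of [10], on some instances by a factor linear in the number of vertices. Combined with probing, it gives a hierarchy of tests, polynomial at each fixed level, that leads from the bottleneck Steiner distance to the best possible reconnection bound. All these distances can also be used in extended reductions.

The practical value of the results remains to be tested. The polynomial in Theorem 3 has high degree, so a solver would have to restrict the probed sets and the terms (A)–(C). Two cheaper steps are available: summing profits as in Proposition 1, and evaluating (5) on walks that existing heuristics already produce. On the theoretical side, it is open whether the exponent of $n$ in Theorem 3 can be made independent of $k$.
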